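# Square-Root Acceleration of Distributed Computation for Diagonally Dominant Linear Programs with a Known Dual Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic distributed method is given for linear programs whose constraint matrices are diagonally dominant with nonpositive off-diagonal entries. The data are assumed to be normalized, and the processors are assumed to know a coordinatewise upper bound on one optimal dual solution. For a discounted dynamic programming problem with $m$ states and horizon $H$, such a bound says that an optimal policy has distribution mismatch at most $\kappa$ with respect to a known distribution. If each variable occurs in the constraints of a bounded number of processors, the method attains weighted mean square error $\varepsilon$ in $O(\sqrt{\kappa H\ln m/\varepsilon})$ broadcast rounds of $O(m)$ numbers each. One more round, with longer messages, yields a policy that is $\varepsilon$-optimal for the initial distribution. Block relaxation can need order $H$ rounds even when $\kappa=1$. No reversibility or spectral condition is assumed. For two processors, sufficiently many states and controls, and at most $H-5$ rounds, the number of rounds is optimal within a factor $O(\sqrt{\ln m})$ among all methods with comparable communication.

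## 1. Introduction

Tseng [1] proposed solving a diagonally dominant linear program by assigning a block of variables to each processor and letting the processors solve their subprograms repeatedly. For a dynamic programming problem with discount factor $\alpha$, this can take order $H=1/(1-\alpha)$ exchanges of information, even though every subprogram is solved exactly. For symmetric linear equations, acceleration reduces $H$ to $\sqrt H$. The usual acceleration arguments do not apply to Bellman's equation, which is neither linear nor symmetric.

This paper shows that the square root can be obtained when the optimal dual solution is spread out in a known way. The method has three ingredients:

1. A logarithmic change of variables makes each processor's Lagrangian strongly convex with respect to a graph Laplacian.
2. The processors reconcile their solutions by reflections in the norms of these Laplacians.
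3. Each subprogram contains a bonus, computed from a heat kernel, that steers the Laplacian toward one in which the unknown dual solution has small norm.

We bound the number of rounds, express the bound in terms of the synchronization parameter of [1], and prove a nearly matching lower bound. The results concern communication. The local work per round is polynomial, but no gain in running time is claimed.

## 2. Problem Definition

We write the linear program of [1] in the form

$$
(\mathcal P)\qquad\text{Maximize } a^Tx\quad\text{subject to}\quad x_i\le b_i^k+\sum_{j=1}^m p_{ij}^kx_j,\qquad i=1,\dots,m,\ \ k=1,\dots,K.
$$

**Assumption A:** $a\ge0$ and $\sum_i a_i=1$.

**Assumption B:** $p_{ij}^k\ge0$, $\ \sum_jp_{ij}^k<1$, and $0\le b_i^k\le1-\sum_jp_{ij}^k$.

The condition on $b$ can be met by translating and scaling $x$. It fixes the unit in which errors are measured. The mapping $x\mapsto(\min_k\{b_i^k+\sum_jp_{ij}^kx_j\})_i$ is a monotone sup norm contraction that preserves $[0,1]^m$. Its fixed point $x^*\in[0,1]^m$ is the largest feasible point of $\mathcal P$, and hence is optimal.

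A dual feasible solution is a vector $\mu\ge0$ satisfying

$$
\sum_k\mu_j^k=a_j+\sum_{i,k}\mu_i^kp_{ij}^k,\qquad j=1,\dots,m.\tag{1}
$$

**Assumption C:** A vector $u$ is given such that some optimal dual solution $\mu$ satisfies $\sum_k\mu_i^k\le u_i$ for all $i$.

We fix this $\mu$ throughout. The processors do not know it.

The indices are partitioned into nonempty blocks $S_1,\dots,S_R$. Processor $P_r$ knows the constraints with $i\in S_r$. Let $N_r\supseteq S_r$ be the set of variables occurring in these constraints. The vectors $a,u$, the sets $S_r,N_r$ and a tolerance $\varepsilon\in(0,1]$ are known to all. In one *round*, every processor computes and then broadcasts a message. Our bounds depend on

$$
U=\sum_r u(N_r),\qquad\text{where } u(N)=\sum_{j\in N}u_j .
$$

By (1), $U\ge1$. We take $u_j\ge m^{-2}$ for all $j$, which increases $U$ by at most 1.

We write $\|y\|_Q^2=y^TQy$. Vectors and matrices are restricted to $N_r$, or extended from it by zeros, as needed.

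### Special case of $\mathcal P$

In discounted dynamic programming, $k$ is a control, $b_i^k\in[0,1-\alpha]$ is a cost per stage, and $p_{ij}^k/\alpha$ is a transition probability. The vector $a$ is the initial distribution. The numbers $\sum_k\mu_i^k/H$ form the discounted state distribution of an optimal policy.

Suppose that this distribution is at most $\kappa$ times a known distribution $\nu$. Then $\kappa$ bounds the distribution mismatch of Kakade and Langford [2], and Assumption C holds with $u=\kappa H\nu$. If every variable lies in at most $\Delta$ of the sets $N_r$, then $U\le\Delta\kappa H+1$. The supposition holds, for example, in either of these cases:

- $a=\nu$ is uniform, and an optimal policy has a stationary distribution whose entries are within a factor $\kappa$ of one another.
- $a=\nu$, and no transition probability into state $j$ exceeds $\kappa\nu_j$.

Nothing is assumed about the other policies.

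Accelerated forms of value iteration are known under reversibility or restrictions on eigenvalues [3], [4]. For general problems, iterations confined to the span of past Bellman residuals cannot improve the order $H$ [3], although anchoring reduces the residual itself faster [5]. Policy mirror descent takes order $\kappa H$ iterations, up to logarithms, and evaluates a policy in each [6]. Interior point methods take about $\sqrt m$ iterations [7] and have streaming and distributed versions [8], [9]. The number of rounds obtained here depends on $m$ only logarithmically for given $\Delta\kappa H$. Some form of global communication is needed for this, since order $H$ rounds are necessary when messages travel only between neighbors in a network of large diameter [10].

## 3. The Reflection Method

Put $v_i=2-x_i$ and $z_i=\ln v_i$. Introduce an extra index $0$, with $v_0=1$, $z_0=0$ and

$$
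p_{i0}^k=2\Big(1-\sum_{j\ge1}p_{ij}^k\Big)-b_i^k\ge0 .
$$

As in geometric programming, the constraints of $\mathcal P$ become the convex constraints $g_i^k(z)\le0$, where

$$
g_i^k(z)=\sum_{j\ge0}p_{ij}^ke^{z_j-z_i}-1=\frac{x_i-b_i^k-\sum_{j\ge1}p_{ij}^kx_j}{2-x_i}.\tag{2}
$$

Let $v^*$ and $z^*$ correspond to $x^*$. Processor $P_r$ works on the sets

$$
Z_r=[0,\ln2]^{N_r},\qquad \Lambda_r=\Big\{(\lambda_i^k)_{i\in S_r,\,k}\ge0:\ \sum_k\lambda_i^k\le2u_i\text{ for all }i\in S_r\Big\}
$$

with the Lagrangian

$$
G_r(z,\lambda)=\sum_{i\in S_r}a_ie^{z_i}+\lambda^Tg(z).
$$

Let $\delta>0$ be a small number, specified below. On the vertex set $V_r=N_r\cup\{0\}$ define the weights

$$
c_{ij}(\lambda)=\sum_k\lambda_i^kp_{ij}^k\quad(i\in S_r,\ j\in V_r),\qquad
c_{0j}(\lambda)=\begin{cases}\delta+a_j,& j\in S_r,\\ \delta,& j\in N_r\setminus S_r.\end{cases}
$$

All other ordered pairs have weight zero. Let $Q_r(\lambda)$ be the symmetric matrix on $N_r$ for which

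$$
z^TQ_r(\lambda)z=\sum_{i,j}c_{ij}(\lambda)(z_i-z_j)^2\qquad(z_0=0).
$$

We call a matrix of this form a *grounded Laplacian*. Note that $Q_r(\lambda)\succeq\delta I$.

Put $\lambda_i^{*k}=\mu_i^kv_i^*$ and $y_r=\nabla_zG_r(z^*,\lambda^*)$. By Assumption C, the part of $\lambda^*$ indexed by $S_r$ lies in $\Lambda_r$. By complementary slackness, $\lambda_i^{*k}g_i^k(z^*)=0$.

**Lemma 1**

(a) For $z,\zeta\in Z_r$ and $\lambda\in\Lambda_r$,

$$
\nabla_zG_r(z,\lambda)^T(z-\zeta)\ge G_r(z,\lambda)-G_r(\zeta,\lambda)+\tfrac14\|z-\zeta\|^2_{Q_r(\lambda)}-\tfrac14\delta m .
$$

(b) There are numbers $0\le f_{ij}\le2c_{ij}(\lambda^*)$, for $i,j\in V_r$, such that $y_r^Tw=\sum_{i,j}f_{ij}(w_j-w_i)$ whenever $w_0=0$, and $\sum_j(f_{ij}+f_{ji})\le4u_i$ for all $i\in N_r$.

(c) $\sum_ry_r=0$.

**Proof:** On $Z_r$ we have $e^{z_j-z_i}\ge\frac12$ and $e^{z_i}\ge1$. The Hessian of $G_r(\cdot,\lambda)$ is therefore at least $\frac12(Q_r(\lambda)-\delta I)$. Since $\|z-\zeta\|_2^2\le m$, part (a) follows.

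For (b), set $f_{ij}=\sum_k\mu_i^kp_{ij}^kv_j^*$ and $f_{0i}=a_iv_i^*$ for $i\in S_r$, and set $f=0$ elsewhere. Differentiation gives the formula for $y_r$. The bound $f\le2c(\lambda^*)$ holds because $1\le v_j^*\le2$.

By complementary slackness, the flow out of $i\in S_r$ is $v_i^*\sum_k\mu_i^k\le2u_i$. By (1), the flow into $i$, summed over all processors, is the same quantity. This completes (b) and proves (c). Q.E.D.

The next lemma bounds the electrical energy of a flow by a linear function of that flow. Its entropy argument is related to that of Benjamini, Duminil-Copin, Kozma and Yadin [11], and to arguments used for the localization of electrical flows [12].

Let $V$ be a finite set with positive vertex weights $u_i$. Let $c_{ij}\ge0$ be weights on ordered pairs whose underlying undirected graph is connected. Define the symmetric matrix $A$ by $w^TAw=\sum c_{ij}(w_i-w_j)^2$. Put $D=\operatorname{diag}(u)$ and $\Phi_t=\exp(-tD^{-1}A)$.

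The matrix $\Phi_t$ is stochastic and is positive for $t>0$. It satisfies $\sum_iu_i\Phi_t(i,l)=u_l$, and $\Phi_t(i,l)\to u_l/u(V)$ as $t\to\infty$. Define the *lengths*

$$
\ell_{ij}=\int_0^\infty\sum_{l\in V}\Big(\sqrt{\Phi_t(i,l)}-\sqrt{\Phi_t(j,l)}\Big)^2dt .\tag{3}
$$

**Lemma 2**

(a) $\sum c_{ij}\ell_{ij}\le\frac14u(V)\ln|V|$.

(b) If $f\ge0$ and $\sum_j(f_{ij}+f_{ji})\le4u_i$ for all $i\in V$, then for every $w$,

$$
\Big(\sum f_{ij}(w_j-w_i)\Big)^2\le16\Big(\sum f_{ij}\ell_{ij}\Big)\,w^TAw .
$$

**Proof:** Fix $l$ and write $h_i=\Phi_t(i,l)$. We use the elementary inequality $(s-s')(\ln s-\ln s')\ge4(\sqrt s-\sqrt{s'})^2$. For $t>0$ it gives

$$
-\frac d{dt}\sum_iu_ih_i\ln h_i=\sum c_{ij}(h_i-h_j)(\ln h_i-\ln h_j)\ge4\sum c_{ij}\big(\sqrt{h_i}-\sqrt{h_j}\big)^2 .
$$

The integral of the left side over $(0,\infty)$ is $u_l\ln(u(V)/u_l)$. The sum of these integrals over $l$ is at most $u(V)\ln|V|$. This proves (a).

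For (b), define $y$ by $y^Tw=\sum f_{ij}(w_j-w_i)$, and put $y(t)=\Phi_t^Ty$. The entries of $y(t)$ sum to zero, and $y(t)\to0$. With $A^+$ denoting the pseudoinverse,

$$
\frac d{dt}\,y(t)^TA^+y(t)=-2y(t)^TD^{-1}y(t),\qquad\text{so}\qquad y^TA^+y=2\int_0^\infty\sum_l\frac{y_l(t)^2}{u_l}\,dt .
$$

With $h$ as above, $y_l(t)=\sum f_{ij}(h_j-h_i)$. By the Cauchy–Schwarz inequality,

$$
y_l(t)^2\le\sum f_{ij}\big(\sqrt{h_i}+\sqrt{h_j}\big)^2\cdot\sum f_{ij}\big(\sqrt{h_i}-\sqrt{h_j}\big)^2 .
$$

The first factor is at most $2\sum f_{ij}(h_i+h_j)\le8\sum_iu_ih_i=8u_l$. Hence $y^TA^+y\le16\sum f_{ij}\ell_{ij}$. Since $(y^Tw)^2\le(y^TA^+y)(w^TAw)$, part (b) follows. Q.E.D.

Processor $P_r$ uses (3) on $V_r$, with edge weights $c(\lambda)$ and with $u_0=u(N_r)$. Denote the resulting lengths by $\ell_{ij}(\lambda)$, and define the *bonus* of each of its constraints by

$$
B_i^k(\lambda)=32\sum_{j\in V_r}p_{ij}^k\,\ell_{ij}(\lambda).
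$$

Set

$$
W_r=16\,u(N_r)\ln(m+1),\qquad W=\sum_rW_r=16\,U\ln(m+1).
$$

Let $n$ be the least positive integer with $8\cdot4^{-n}W\le\varepsilon$, and let $\delta=4^{-n}/(5m^2)$.

Each processor keeps a vector $\hat z_r$ and a grounded Laplacian $\bar Q_r$, both indexed by $N_r$. Initially $\hat z_r=0$ and $\bar Q_r=\operatorname{diag}(u_j)_{j\in N_r}$. The method has $n$ phases, with parameters $\theta=\frac12,\frac14,\dots,2^{-n}$. Each phase proceeds as follows.

**Start of a phase.** $P_r$ sets $s_r=\hat z_r$ and computes a grounded Laplacian $M_r$ with $O(|N_r|)$ edges such that

$$
\tfrac14\bar Q_r\preceq\theta M_r\preceq\bar Q_r .\tag{4}
$$

It attaches $M_r$ to its first message of the phase. Such a matrix is supplied by the theorem of Batson, Spielman and Srivastava [13]: every weighted graph has a reweighted subgraph with linearly many edges, computable in deterministic polynomial time, whose Laplacian lies between one and two times the original.

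**Rounds.** The next two steps are performed $32/\theta$ times.

*Local step.* On $Z_r\times\Lambda_r$ consider the vector field

$$
F(z,\lambda)=\Big(\nabla_zG_r(z,\lambda)+M_r(z-s_r),\ \ -g(z)-\tfrac14\theta^2B(\lambda)\Big).
$$

$P_r$ generates a finite sequence of points $\omega=(z,\lambda)$ in this set such that

$$
\operatorname{avg}\,F(\omega)^T(\omega-\omega')\le\delta\qquad\text{for all }\omega'\in Z_r\times\Lambda_r,\tag{5}
$$

where avg is the mean over the sequence. It then broadcasts $s_r'=2\bar z_r-s_r$, where $\bar z_r=\operatorname{avg}z$.

Condition (5) is met by Zinkevich's projected gradient method [14], which needs no monotonicity of $F$. If $\|F\|_2\le\Gamma$ and the set has diameter $\rho$, then $J$ projected steps in the direction $-F$, with stepsize $\rho/(\Gamma\sqrt J)$, make the left side of (5) at most $\rho\Gamma/\sqrt J$.

*Reflection step.* Each processor computes

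$$
w=\Big(\sum_rM_r\Big)^{-1}\sum_rM_rs_r'
$$

and replaces $s_r$ by $2w-s_r'$, restricted to $N_r$.

**End of a phase.** Let Avg denote the mean, over the rounds of the phase, of the means avg. Then $P_r$ sets

$$
\bar Q_r=\operatorname{Avg}Q_r(\lambda),\qquad\hat z_r=\bar Q_r^{-1}\operatorname{Avg}\big(Q_r(\lambda)z\big),
$$

and records $\bar\lambda=\operatorname{Avg}\lambda$.

**Output.** For each $i\in S_r$, $P_r$ projects the $i$th entry of $\hat z_r$ onto $[0,\ln2]$, obtaining $\tilde z_i$, and outputs $\hat x_i=2-e^{\tilde z_i}$.

Apart from the bonus, a phase is the Peaceman–Rachford splitting [15], which underlies Lions's method for nonoverlapping subdomains [16]. The new feature is the way the matrices $M_r$ are learned.

## 4. Convergence analysis

We first show that the bonus controls the norm of the unknown vector $y_r$. We then derive an inequality for one round and sum it over a phase.

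**Lemma 3** For every $\lambda\in\Lambda_r$,

$$
\|y_r\|^2_{Q_r(\lambda)^{-1}}\le W_r+B(\lambda)^T(\lambda^*-\lambda).
$$

**Proof:** The flow of Lemma 1(b) satisfies the hypothesis of Lemma 2(b) at every $i\in N_r$. It does so at $0$ as well, because $f_{00}=0$ and $u_0=u(N_r)$. Taking $w=Q_r(\lambda)^{-1}y_r$ and $w_0=0$ in Lemma 2(b) gives

$$
\|y_r\|^2_{Q_r(\lambda)^{-1}}\le32\sum c_{ij}(\lambda^*)\ell_{ij}(\lambda)=32\sum c_{ij}(\lambda)\ell_{ij}(\lambda)+B(\lambda)^T(\lambda^*-\lambda).
$$

Since $u(V_r)=2u(N_r)$, Lemma 2(a) bounds the first term on the right by $W_r$. Q.E.D.

For a tuple $s=(s_1,\dots,s_R)$, write $\|s\|^2=\sum_r\|s_r\|^2_{M_r}$.

**Lemma 4** Let $\xi\in[0,1]^m$, and put

$$
\zeta_i=\ln(2-\xi_i),\qquad\gamma=a^T(\xi-x^*),\qquad\sigma_r=\zeta+M_r^{-1}y_r .
$$

If a round changes $s$ to $s^+$, then

$$
\begin{aligned}
4\gamma+\sum_r\operatorname{avg}\Big[\|z-\zeta\|^2_{Q_r(\lambda)}&+\theta^2\|y_r\|^2_{Q_r(\lambda)^{-1}}-4\lambda^Tg(\zeta)\Big]\\
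&\le\tfrac54\theta^2W+\|s-\sigma\|^2-\|s^+-\sigma\|^2 .
\end{aligned}\tag{6}
$$

**Proof:** Take $\omega'=(\zeta,\lambda^*)$ in (5). We bound the term containing $\nabla_zG_r$ by Lemma 1(a), and the bonus term by Lemma 3. We also use

$$
\begin{aligned}
g(z)^T(\lambda^*-\lambda)&=G_r(z,\lambda^*)-G_r(z,\lambda),\\
G_r(z,\lambda^*)&\ge\sum_{i\in S_r}a_ie^{z_i^*}+y_r^T(z-z^*),\\
\operatorname{avg}\,(z-s_r)^TM_r(z-\zeta)&\ge(\bar z_r-s_r)^TM_r(\bar z_r-\zeta).
\end{aligned}
$$

The second line follows from convexity and complementary slackness, and the third from convexity. Let $\Psi_r$ denote the $r$th average in (6). After multiplication by 4 we obtain

$$
\Psi_r+4\gamma_r+4\big(M_r(\bar z_r-s_r)+y_r\big)^T(\bar z_r-\zeta)\le\theta^2W_r+5\delta m,\tag{7}
$$

where

$$
\gamma_r=\sum_{i\in S_r}a_i\big(e^{z_i^*}-e^{\zeta_i}\big)+y_r^T(\zeta-z^*).
$$

By Lemma 1(c), $\sum_r\gamma_r=\gamma$.

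Put $\sigma_r'=\zeta-M_r^{-1}y_r$, $X=\bar z_r-\zeta$ and $Y=\bar z_r-s_r+M_r^{-1}y_r$. Then $s_r'-\sigma_r'=X+Y$ and $s_r-\sigma_r=X-Y$. The third term of (7) is $4Y^TM_rX$, so it equals

$$
\|s_r'-\sigma_r'\|^2_{M_r}-\|s_r-\sigma_r\|^2_{M_r}.
$$

The mapping $s'\mapsto s^+$ is the orthogonal reflection, for the norm $\|\cdot\|$, in the subspace of tuples obtained by restricting a single vector to the sets $N_r$. By Lemma 1(c), $\sum_rM_r\sigma_r'=(\sum_rM_r)\zeta$, so this reflection takes $\sigma'$ to $\sigma$. Hence $\|s^+-\sigma\|=\|s'-\sigma'\|$.

Now sum (7) over $r$, using $R\le m$ and $5\delta m^2\le\theta^2\le\frac14\theta^2W$. Q.E.D.

Call $\xi\in[0,1]^m$ *admissible* if $a^T\xi\ge a^Tx^*$ and

$$
\sum_k\bar\lambda_i^k\Big(\xi_i-b_i^k-\sum_{j\ge1}p_{ij}^k\xi_j\Big)\le0\tag{8}
$$

for every $i$ and for the vector $\bar\lambda$ of every phase. The point $x^*$ is admissible. Since Lemma 4 holds for all $\xi$ simultaneously, $\xi$ may be chosen after the method has run.

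**Proposition 5** Let $\xi$ be admissible, with $\zeta$ and $\gamma$ as in Lemma 4. At the end of the phase with parameter $\theta$,

$$
4\gamma+\sum_r\Big[\|\hat z_r-\zeta\|^2_{\bar Q_r}+\theta^2\|y_r\|^2_{\bar Q_r^{-1}}\Big]\le2\theta^2W .\tag{9}
$$

**Proof:** We use induction, treating the initial state as the case $\theta=1$. By Lemma 1(b), the $j$th entry of $y_r$ has absolute value at most $4u_j$. The left side of (9) is therefore initially at most $4+U/2+16U$, which is less than $2W$.

Suppose that (9) holds with $2\theta$ in place of $\theta$ at the start of a phase. By (4) and $\gamma\ge0$, the first tuple $s$ of the phase satisfies

$$
\begin{aligned}
\|s-\sigma\|^2&\le2\sum_r\Big[\|\hat z_r-\zeta\|^2_{M_r}+\|y_r\|^2_{M_r^{-1}}\Big]\\
&\le\frac2\theta\sum_r\Big[\|\hat z_r-\zeta\|^2_{\bar Q_r}+4\theta^2\|y_r\|^2_{\bar Q_r^{-1}}\Big]\le16\,\theta W .
\end{aligned}
$$

Average (6) over the $32/\theta$ rounds. The norms on its right side telescope. By (2) and (8), $\bar\lambda^Tg(\zeta)\le0$, so that term can be dropped. Thus

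$$
4\gamma+\sum_r\operatorname{Avg}\Big[\|z-\zeta\|^2_{Q_r(\lambda)}+\theta^2\|y_r\|^2_{Q_r(\lambda)^{-1}}\Big]\le\tfrac74\theta^2W .\tag{10}
$$

The function $(Q,y)\mapsto y^TQ^{-1}y$ is jointly convex for positive definite $Q$. The new $\bar Q_r$ and $\hat z_r$ therefore satisfy

$$
\|y_r\|^2_{\bar Q_r^{-1}}\le\operatorname{Avg}\|y_r\|^2_{Q_r(\lambda)^{-1}}
$$

and

$$
\|\hat z_r-\zeta\|^2_{\bar Q_r}=\big\|\operatorname{Avg}\big(Q_r(\lambda)(z-\zeta)\big)\big\|^2_{\bar Q_r^{-1}}\le\operatorname{Avg}\|z-\zeta\|^2_{Q_r(\lambda)} .
$$

Together with (10), these give (9). Q.E.D.

Let $\mathcal P^\circ$ be the linear program with objective $a^Tx$ and constraints (8), each divided by $\sum_k\bar\lambda_i^k$. Where this sum is zero, use the constraint $(i,1)$ of $\mathcal P$ instead. Thus $\mathcal P^\circ$ has only $n$ constraints per variable. Each is a convex combination of the constraints of $\mathcal P$ for that variable, so Assumption B holds for $\mathcal P^\circ$. Let $x^\circ$ be its largest feasible point. The following is the main result.

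**Proposition 6** Under Assumptions A, B and C, the method stops after at most

$$
1500\sqrt{U\ln(m+1)/\varepsilon}
$$

rounds, in each of which $P_r$ broadcasts $O(|N_r|)$ numbers. Moreover:

(a) $\sum_ia_i(\hat x_i-x_i^*)^2\le\varepsilon$.

(b) $x^\circ\ge x^*$ and $a^T(x^\circ-x^*)\le\varepsilon$. All processors can compute $x^\circ$ after one more round, in which the $nm$ constraints of $\mathcal P^\circ$ are broadcast.

**Proof:** The number of rounds is less than $64\cdot2^n$. The choice of $n$ gives $4^n<32W/\varepsilon$, and the stated bound follows.

Apply Proposition 5 with $\xi=x^*$ and $\theta=2^{-n}$. In $\bar Q_r$, the edge joining $0$ to $i\in S_r$ has weight at least $a_i$. Projection onto $[0,\ln2]$ does not increase the distance to $z_i^*$. Hence $\sum_ia_i(\tilde z_i-z_i^*)^2\le2\cdot4^{-n}W$. The exponential has Lipschitz constant 2 on $[0,\ln2]$, which proves (a).

Since $x^*$ is feasible for $\mathcal P^\circ$, we have $x^\circ\ge x^*$. Thus $x^\circ$ is admissible, and (9) gives $a^T(x^\circ-x^*)\le\frac12\cdot4^{-n}W\le\varepsilon$. Q.E.D.

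In dynamic programming, a constraint of $\mathcal P^\circ$ is a randomized control. Choosing in each state a constraint that is tight at $x^\circ$ gives a stationary policy whose cost vector is $x^\circ$.

**Corollary 6** Consider a discounted problem with horizon $H$ and costs per stage in $[0,1/H]$. Suppose that an optimal policy has mismatch at most a known $\kappa$ with respect to a known distribution, and that each variable lies in at most $\Delta$ of the sets $N_r$. Then

$$
O\Big(\sqrt{\Delta\kappa H\ln(m+1)/\varepsilon}\Big)
$$

rounds of $O(\Delta m)$ numbers each give the optimal costs with $a$-weighted mean square error at most $\varepsilon$. One more round, with longer messages, gives a policy whose expected cost from the initial distribution $a$ is within $\varepsilon$ of the optimum.

## 5. Asynchronous distributed implementation

### Description of the implementation

Consider the timing model of [1]. Every message arrives within $L_1$ consecutive computations, every processor computes at least once in any $L_2$ consecutive computations, and $L=L_1+L_2$.

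Label each message with its round. A processor carries out its next round at the first computation at which it holds all messages of the current round, and otherwise idles. Each round then takes at most $L$ computations, whatever the order of delivery. The accuracy of Proposition 6(a) is therefore reached within

$$
O\Big(L\sqrt{U\ln(m+1)/\varepsilon}\Big)
$$

computations. The processors need not know $L$. Unlike the relaxation method, this implementation waits for messages and does not use outdated values.

The next proposition shows that the saving in rounds does not depend on sending long numbers. In it, "polynomial" means polynomial in $mKU/\varepsilon$.

**Proposition 7** The bound on rounds and part (a) of Proposition 6 remain valid with $O(\ln(2mKU/\varepsilon))$ bits per transmitted number and polynomially many arithmetic operations per round.

**Proof:** The eigenvalues of $Q_r(\lambda)$, $\bar Q_r$ and $M_r$, and their reciprocals, are polynomially bounded. Taking $\xi=x^*$ in (6) shows that $\|s-\sigma\|^2$ grows by at most $\frac54\theta^2W$ per round. Hence the vectors $s_r$ are polynomially bounded.

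Lemma 2(a) and $c_{0j}\ge\delta$ give $\ell_{0j}\le W_r/\delta$, and (3) gives $\ell_{ij}\le2\ell_{0i}+2\ell_{0j}$. Thus $F$ is polynomially bounded, and polynomially many steps achieve (5) with $\delta/2$ in place of $\delta$.

The generator $D^{-1}A$ has polynomially bounded norm. Its spectral gap is at least $\delta/U$, because

$$
w^TAw\ge\frac{\delta}{U}\sum_ju_j(w_j-w_0)^2 .
$$

The integrand in (3) therefore decays exponentially at an inverse polynomial rate, and is Hölder continuous of order $\frac12$ with a polynomial constant. A Riemann sum of polynomial length evaluates it to any inverse polynomial accuracy. The resulting error in (5) can be kept below $\delta/2$.

The sparsifier of [13] leaves room in (4) for rounding its weights. Finally, let every processor, including the sender, use the rounded value of $s_r'$. Inverse polynomial precision changes $\|s'-\sigma'\|^2$ by at most $\frac14\theta^2W$. This raises the constant in (10) from $\frac74$ to 2, so (9) still holds. Q.E.D.

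### A lower bound on the number of rounds

We now show that, up to the logarithmic factor, the dependence on $\kappa$, $H$ and $\varepsilon$ cannot be improved in the range below $H$ rounds. The method may be randomized, may send arbitrary messages and may use unlimited local computation.

We use the pointer chasing theorem of Nisan and Wigderson [17] (see also [18]). Two processors hold independent, uniformly random mappings $\pi_1,\pi_2$ of $\{1,\dots,K'\}$ into itself. Put $j_0=1$. Put $j_t=\pi_1(j_{t-1})$ for odd $t$ and $j_t=\pi_2(j_{t-1})$ for even $t$. For an absolute constant $c_0>0$, any protocol with at most $d-1$ alternating messages that finds the parity of $j_d$ with probability at least $2/3$ sends at least $c_0K'/d^2-d\log_2K'$ bits.

**Proposition 8** There is an absolute constant $c_1>0$ with the following property. Let $\kappa\ge4$, $1\le T\le H-5$, $K\ge3$ and $m\ge400(T+4)^3\ln K$. Consider any method for two processors that uses $T$ rounds and sends fewer than

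$$
c_0(K-1)/(T+3)^2-(T+3)\log_2K-1
$$

bits in all. Then there is a discounted problem with horizon $H$, $m$ states, $K$ controls and uniform $a$, satisfying Assumptions A, B and C with $u_i=\kappa H/m$, on which the output satisfies

$$
\frac1m\sum_i(\hat x_i-x_i^*)^2\ge c_1\min\{1,\kappa H/T^2\}
$$

with probability at least $1/3$.

**Proof:** Put $d=T+3$, $K'=K-1$, $\tau=4(d+1)$ and $q=\lfloor m/\tau^2\rfloor$. The hypothesis on $m$ gives $q\ge6\tau\ln K$ and $q\ge m/(17(d+1)^2)$.

By Chernoff's bound, two random strings of length $q$ over $\tau$ symbols agree in more than $2q/\tau$ places with probability at most $e^{-q/(3\tau)}\le K^{-2}$. Taking the graphs of $K'$ such strings, we obtain subsets $E_1,\dots,E_{K'}$ of a set of size $q\tau$ with

$$
|E_j|=q,\qquad|E_j\cap E_{j'}|\le2q/\tau\quad(j\ne j').
$$

We describe the problem through its rewards $1-\alpha-b_i^k$ and its values $1-x_i^*$, which are to be maximized. The states include layers $0,\dots,d$, each a copy of the set of size $q\tau$. There are also $\lceil m/4\rceil$ *sinks* and

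$$
n_0=\big\lfloor\min\{m/4,\ q\kappa H/2\}\big\rfloor
$$

*readers*. The layers use at most $m/4$ states. Sinks stay in place with reward $1-\alpha$, so they have value 1. All states not yet mentioned stay in place with reward 0.

Put $F_t=2t\alpha^{t+1}/\tau$. A state in layer $t$ may stay in place with reward $(1-\alpha)F_t$. A reader may stay in place with reward $(1-\alpha)F_{d+1}$. The remaining controls have reward zero:

- A state of $E_{j_0}$ in layer 0 may move to a uniformly random sink.
- For $1\le t\le d$ and each $j$, a state of $E_{\pi(j)}$ in layer $t$ may move to a uniformly random state of $E_j$ in layer $t-1$. Here $\pi=\pi_1$ for odd $t$ and $\pi=\pi_2$ for even $t$.
- For each odd $j$, a reader may move to a uniformly random state of $E_j$ in layer $d$.

Each state has at most $K$ controls, and we duplicate controls to reach $K$. Give the odd layers and the readers to $P_1$, and all other states to $P_2$. The constraints of $P_r$ depend only on $\pi_r$. The sets $N_r$ do not depend on the inputs, since every $E_j$ is used as a target.

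We claim that in layer $t$ the states of $E_{j_t}$ have value $\alpha^{t+1}$, and all other states have value $F_t$. This holds for $t=0$. For $t\ge1$, moving to $E_{j_{t-1}}$ is worth $\alpha^{t+1}\ge F_t$, and only the states of $E_{j_t}$ have this control. Moving to any other $E_j$ is worth at most

$$
\alpha\big(2\alpha^t/\tau+F_{t-1}\big)=F_t .
$$

The claim follows by induction. By the same argument, every reader has value $\alpha^{d+2}$ if $j_d$ is odd, and value $F_{d+1}=\alpha^{d+2}/2$ otherwise.

Consequently one optimal policy follows the sets $E_{j_t}$ down to the sinks, enters them from the readers when $j_d$ is odd, and stays in place elsewhere. Under this policy and the uniform initial distribution, the expected discounted number of visits is at most:

- $4H/m$ for a sink;
- $(n_0/q+d+1)/m\le(\kappa H/2+H)/m$ for a state of $E_{j_t}$ in layer $t$;
- $H/m$ for any other state.

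Each is at most $\kappa H/m$, so Assumption C holds.

Suppose that the mean square error is less than $(n_0/m)\,\alpha^{2d+4}/16$. Then the average of $P_1$'s estimates over the readers has error less than $\alpha^{d+2}/4$, and so determines the parity of $j_d$.

Now $T$ simultaneous rounds can be simulated by $T+1$ alternating messages, the $t$th of which carries its sender's messages for rounds $t-1$ and $t$. Announcing the parity takes one more bit and at most one more message. This makes at most $d-1$ messages. By the pointer chasing theorem, the error is at least $(n_0/m)\,\alpha^{2d+4}/16$ with probability at least $1/3$ for random $\pi_1,\pi_2$. The same then holds for some fixed pair.

Finally, $d+2\le H$ gives $\alpha^{2d+4}\ge1/16$. Also,

$$
\frac{n_0}{m}\ge\frac12\min\Big\{\frac14,\ \frac{\kappa H}{34(T+4)^2}\Big\},
$$

and $T+4\le5T$. Q.E.D.

Take for instance $K=m^4$, with $m$ large. Proposition 8 then covers every method that sends at most $m^3$ bits, including ours. For $\varepsilon<c_1$, such a method needs order $\min\{H,\sqrt{\kappa H/\varepsilon}\}$ rounds. The reflection method attains the second expression within a factor $O(\sqrt{\ln m})$, and relaxation attains the first within a factor $O(\ln(1/\varepsilon))$. In particular, when $\kappa$ is of order $H$, order $H$ rounds are necessary. Some restriction such as Assumption C is therefore needed for acceleration.

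### An Example

Let $m$ be even, let $a$ be uniform, and consider the constraints

$$
x_i\le1-\alpha+\alpha x_{i+1},
$$

with indices taken modulo $m$. Give the odd variables to one processor and the even variables to the other. Here $x^*=(1,\dots,1)$ and $\mu_i=H/m$, so $\kappa=1$ and $U=2H$.

Started at zero, each synchronous relaxation step multiplies the error in every coordinate by exactly $\alpha$. A small mismatch thus does nothing for the relaxation method, which needs order $H$ rounds to reach a fixed accuracy. Proposition 6 guarantees $O(\sqrt{H\ln m})$ rounds on this problem, and on every other two-processor problem with the same dual bound, whatever its number of controls.

## 6. Conclusion

Given a bound on one optimal dual solution, a diagonally dominant linear program can be solved to fixed weighted accuracy in a number of rounds proportional to $\sqrt{U\ln m}$, with messages of linear size. For dynamic programming on two processors, this determines up to logarithms how many rounds are needed, as a function of the horizon, the mismatch and the accuracy, when there are many states and far more controls than can be transmitted.

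Three limitations remain. The error is weighted by $a$ and is not a sup norm error. The bound grows with the square root of the number of processors that share a variable, and we do not know whether this is necessary. Finally, the local step is expensive, and a cheap substitute for the lengths (3) would be needed to make the method practical.
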